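\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amssymb,amsmath,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\pin}{\mathcal{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Sharp Dimension-Free Central Limit Theorems\\ for Deep Neural Network Test Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
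For neural networks with one hidden layer, the error in the multivariate central limit theorem can be bounded without reference to the dimension, because the problem reduces to a univariate one. No such reduction is available for deeper networks. In this article, we determine the rate at every depth. Suppose the standardized one-dimensional marginals of the summands have bounded $q$-th moments. Over ReLU networks with bounded path norm and any fixed number $L\ge2$ of hidden layers, the worst-case error is of exact order $n^{-(1-2/q)}$ for $2<q<4$, and of order $n^{-1/2}$ up to logarithms of $n$ for $q=4$. The bounds do not depend on the dimension, the widths or the biases. In particular, under third moments the rate falls from $n^{-1/2}$ to $n^{-1/3}$ at the second hidden layer, and falls no further.
\end{abstract}

\section{Description of the problem}\label{sec:problem}

Let $X_1,\dots,X_n$ be independent mean zero random vectors in $\R^d$. Write $S_{n,X}=n^{-1/2}\sum_{i=1}^nX_i$, $\Sigma=\mathrm{Var}(S_{n,X})$ and $\|a\|_\Sigma=(a^\top\Sigma a)^{1/2}$, and let $Z\sim\gauss(0,\Sigma)$. The quantity of interest is
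\[
\Delta_f=|\E f(S_{n,X})-\E f(Z)|.
\]
\citet{BK} proposed to bound $\Delta_f$ by representing $f$ as a neural network. The bound then involves only a norm of $f$ and moments of one-dimensional marginals, so it is useful however fast $d$ grows with $n$. They carried this out for one hidden layer, where $f$ is a mixture of ridge functions and the univariate Berry--Esseen theorem applies to each of them. A neuron in a second hidden layer depends on the joint law of arbitrarily many projections. We ask whether a dimension-free central limit theorem survives at greater depth, and at what rate.

Our only assumption on the summands is that, for some $q\in(2,4]$ and $\kappa\ge1$,
\begin{equation}\label{eq:moment}
(\E|a^\top X_i|^q)^{1/q}\le\kappa\|a\|_\Sigma\qquad\text{for all }a\in\R^d\text{ and }1\le i\le n.
\end{equation}
The covariance may be singular. Let $\sigma(t)=\max\{0,t\}$.

\begin{definition}
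Let $\F_0=\{x\mapsto a^\top x+b:\ \|a\|_\Sigma\le1,\ b\in\R\}$. For $L\ge1$, let $\F_L$ consist of all finite sums
\[
f=b+\sum_wc_w\,\sigma(f_w),\qquad b\in\R,\quad f_w\in\F_{L-1},\quad\sum_w|c_w|=1.
\]
\end{definition}

Since $0\in\F_{L-1}$, requiring $\sum_w|c_w|\le1$ gives the same class. By homogeneity, every fully connected ReLU network with $L$ hidden layers lies in $v\F_L$, where $v$ is its path norm. This is the sum, over all paths from a first-layer neuron $\sigma(a^\top x+b)$ to the output, of $\|a\|_\Sigma$ times the absolute weights along the path. Widths and biases are unrestricted.

In this article, we find the worst-case order of $\Delta_f$ over $\F_L$. The proof rests on two results about networks. The first approximates a deep network by a smooth function, with a bandwidth that adapts to every neuron at every point. The second shows that the first Edgeworth correction of a deep network is almost bounded, although its third derivatives are not.

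Section~\ref{sec:literature} discusses earlier work. Section~\ref{sec:main} states the results and proves the lower bound. Section~\ref{sec:smooth} gives the approximation theorem, which settles the case $q\le3$. Section~\ref{sec:skew} bounds the Edgeworth correction and completes the proof. Section~\ref{sec:discussion} lists what remains open.

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random vector, and $\|\cdot\|_F$, $\|\cdot\|_\op$ for the Frobenius and operator norms. The letter $C$ denotes a constant that depends at most on $q$ and may change at each occurrence.

\section{Literature Survey}\label{sec:literature}

The closest earlier result is the following. It is a consequence of Theorem 5.2 of \citet{BK}, together with the identity $\sigma(t)=t+\sigma(-t)$.

\begin{theorem}[Banerjee and Kuchibhotla]\label{thm:BK}
If \eqref{eq:moment} holds with $q=3$, then $\Delta_f\le C\kappa^3n^{-1/2}$ for all $f\in\F_1$.
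\end{theorem}

\citet{K2} treats further ridge and radial representations and adds Edgeworth expansions. We are not aware of an earlier result of this kind for $L\ge2$. Up to the treatment of the biases and the first layer, the classes $\F_L$ are those of \citet{NTS}, \citet{EW} and \citet{NN}. Limit theorems for networks with random weights, such as those of \citet{Favaro}, address a different question. Here the network is arbitrary and its input is random.

Other Berry--Esseen bounds do not cover $\F_L$. Those of \citet{Bentkus} and \citet{Raic} need sets of controlled Gaussian perimeter, such as convex sets, and the level sets of functions in $\F_L$ can have arbitrarily large perimeter. For rectangles under arbitrary covariance and light tails, the rate $n^{-1/4}$ of \citet{CCKK22} was recently improved to $n^{-1/3}$ by \citet{GZ}, and to $n^{-1/2}$ by \citet{LM} and \citet{CCKK26}, all up to logarithmic factors. These results are specific to polyhedra. The routine approach to $\F_L$ is to mollify each ReLU at a fixed scale $\varepsilon$ and apply Lindeberg's method. This gives $\varepsilon+n^{-1/2}\varepsilon^{-2}$, that is, the rate $n^{-1/6}$ familiar from Banach spaces \citep{PR}. \citet{HAO} show that, for polynomial statistics, the slow rates of Lindeberg's method can be nearly optimal.

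We shall quote two published results. The first is the Gaussian divergence identity \citep[Section 1.3]{Nualart}. If $\xi\sim\gauss(0,I_d)$, if $U,V$ are smooth vector fields with bounded derivatives, and if $\delta(U)=\xi^\top U(\xi)-\dv U(\xi)$, then
\begin{equation}\label{eq:isometry}
\E\,\delta(U)\delta(V)=\E\,U^\top V+\E\tr(DU\,DV).
\end{equation}
The second is the matrix Chernoff bound \citep[Theorem 1.1]{Tropp}. If $H_i$ are independent $d\times d$ matrices with $0\preceq H_i\preceq bI$ and $\sum_i\E H_i=\mu I$, then
\begin{equation}\label{eq:chernoff}
\Prob\Big(\lambda_{\min}\Big(\sum_iH_i\Big)\le\mu/2\Big)\le d\,e^{-\mu/(8b)}.
\end{equation}

\section{Deep networks and bounds on $\Delta_f$}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose \eqref{eq:moment} holds with $q\in(2,4]$. Let $L\ge1$ and $f\in\F_L$.
\begin{itemize}
\item[(a)] If $q\le3$, or if $\E(a^\top X_i)^3=0$ for all $a$ and $i$, then
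\[
\Delta_f\le C^L\,\frac{\kappa^2}{n^{1-2/q}}.
\]
\item[(b)] If $q>3$, then with no further assumption,
\[
\Delta_f\le C^L\,\frac{\kappa^2}{n^{1-2/q}}+\big(CL\log(2n)\big)^{CL}\frac{\kappa^3}{\sqrt n}.
\]
\end{itemize}
\end{theorem}

The first term has the right dependence on both $n$ and $\kappa$ as soon as $L\ge2$.

\begin{theorem}\label{thm:lower}
Let $q\in(2,4]$, $\kappa\ge2$, $n\ge2$ and $d=10^4n$. There are i.i.d.\ spherically symmetric $X_i$ with $\Sigma=I_d$ that satisfy \eqref{eq:moment}, and a function $f$ belonging to $\F_L$ for every $L\ge2$, such that
\[
\Delta_f\ge\frac1{200}\min\Big\{1,\frac{\kappa^2}{n^{1-2/q}}\Big\}.
\]
\end{theorem}

\begin{corollary}
Fix $L\ge2$ and $\kappa\ge2$. Consider the supremum of $\Delta_f$ over all $d$, all summands satisfying \eqref{eq:moment}, and all $f\in\F_L$. As $n\to\infty$, it is of exact order $n^{-(1-2/q)}$ if $2<q<4$. If $q=4$, its order lies between $n^{-1/2}$ and $n^{-1/2}(\log n)^{CL}$.
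\end{corollary}

Thus Theorem~\ref{thm:BK} is false for two hidden layers, and four moments are exactly what is needed to recover the exponent $1/2$. Further moments cannot improve this exponent, since a skewed univariate law already gives an error of order $n^{-1/2}$ \citep[Proposition 4.2]{K2}.

\subsection{Infinite width, other activations and level sets}

The functions in $\F_L$ are uniformly Lipschitz on the range of $\Sigma$. By dominated convergence, Theorem~\ref{thm:main} extends to their pointwise limits, and hence to networks of infinite width. Next, if $\phi$ is Lipschitz and $\phi'$ has bounded variation, then
\[
\phi(t)=\phi(0)+\phi'(-\infty)\{\sigma(t)-\sigma(-t)\}+\int\{\sigma(t-b)-\sigma(-b)\}\,d\phi'(b).
\]
So the theorem holds for the activation $\phi$ with the extra factor $(2|\phi'(-\infty)|+\mathrm{TV}(\phi'))^L$. This covers the sigmoid, $\tanh$, softplus, GELU and leaky ReLU. Finally, $\sigma(f-t)\in\F_{L+1}$ for all $t$. The theorem therefore also controls the integrated level set error
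\[
\sup_{t\in\R}\Big|\int_t^\infty\big\{\Prob(f(S_{n,X})\ge s)-\Prob(f(Z)\ge s)\big\}\,ds\Big|,
\]
with no anti-concentration assumption on $f(Z)$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $\varepsilon=\min\{1,\kappa^2n^{2/q-1}/4\}$, so that $\varepsilon\ge n^{-1/2}$. Take independent $B_i\sim\mathrm{Bernoulli}(1/n)$ and $\xi_i\sim\gauss(0,I_d)$, and set
\[
X_i=\sqrt{V_i}\,\xi_i,\qquad V_i=1-\varepsilon+n\varepsilon B_i.
\]
Then $\E V_i=1$ and $\|V_i\|_{q/2}\le1+\kappa^2/4\le\kappa^2/2$. Since $\|a^\top\xi_i\|_q^2\le\sqrt3|a|^2$, condition \eqref{eq:moment} holds. With $c=(2\pi)^{-1/2}$, let
\[
f(x)=\sigma\Big(\frac1d\sum_{j=1}^d\sigma(x_j)-c\Big).
\]
This function lies in $\F_2$. Because $\sigma(f)=f$, it lies in $\F_L$ for all $L\ge2$. At $x=Z$, the argument of the outer $\sigma$ has mean zero and variance at most $1/d$. Hence $\E f(Z)\le\varepsilon/100$.

Given the $B_i$, we have $S_{n,X}\sim\gauss(0,\bar VI_d)$ with $\bar V=1+\varepsilon(\sum_iB_i-1)$. Also, $\Prob(\sum_iB_i=2)=\frac12(1-1/n)^{n-1}\ge1/(2e)$. By Jensen's inequality,
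\[
\E f(S_{n,X})\ge c\,\E\,\sigma\big(\bar V^{1/2}-1\big)\ge\frac{c(\sqrt2-1)}{2e}\,\varepsilon\ge\frac{3\varepsilon}{100}.
\]
Therefore $\Delta_f\ge\varepsilon/50$.
\end{proof}

\section{Adaptive smoothing of deep networks}\label{sec:smooth}

From here on $\Sigma=I_d$. This loses nothing, because we can restrict to the range of $\Sigma$ and change variables linearly. Let $m=2$ if $q\le3$, and $m=3$ otherwise.

\subsection{An approximation theorem}

\paragraph{Motivation.} To smooth $\sigma(g)$ at the spatial scale $\eta$, the kink should be rounded over a window as wide as the oscillation of $g$ at that scale. This is about $\eta|\nabla g|$ plus a curvature term. Defining the window through derivatives of $g$ would lose derivatives at every layer. Instead, each neuron carries a proxy $u$ for $\eta\nabla g$ and an error bound $M$, and the triple $(g,u,M)$ passes through a single homogeneous activation.

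\begin{theorem}\label{thm:smooth}
Let $f\in\F_L$ and $\eta>0$. There are a constant $1\le K\le C^L$ and a smooth Lipschitz map $G=(g,u,M):\R^d\to\R\times\R^d\times(0,\infty)$ such that
\[
\E M(Z)\le C^L\eta^2
\]
and the following holds. Let $x\in\R^d$, and let $Y$ be a random vector with $\|a^\top Y\|_q\le\theta\eta|a|$ for all $a$. Put $\e=(1,0,0)$ and
\[
G_k=\frac1{k!}D^kG(x)[Y,\dots,Y],\qquad G_*=G(x+Y)-G(x)-\sum_{k=1}^mG_k.
\]
Then, with all functions evaluated at $x$,
\begin{itemize}
\item[(i)] $|f-g|\le KM$ and $\eta|\dv u|\le KM$;
\item[(ii)] $\|G_1-\eta^{-1}(u^\top Y)\e\|_q\le K\theta M$;
\item[(iii)] $\|G_k\|_{q/k}\le(K\theta)^kM$ for $2\le k\le m$;
\item[(iv)] $\|G_*\|_1\le(K\theta)^qM$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the activation.} For $z=(g,u,M)\ne0$, put
\[
r=|z|,\qquad\rho=(|u|^2+M^2)^{1/2},\qquad\omega=\rho^qr^{1-q}\le r.
\]
Fix a smooth $\psi_0:\R\to[0,1]$ that equals $0$ on $(-\infty,-1/2]$ and $1$ on $[1/2,\infty)$, and let $\psi=\psi_0(g/r)$. For $K\ge1$, define
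\[
\Phi(z)=(\psi g,\ \psi u,\ M+\omega/K),\qquad\Phi(0)=0.
\]
This map is positively homogeneous of degree one. Away from the origin it has $m$ derivatives, the last of which is locally H\"older with exponent $q-m$. Hence $\Phi$ is $C$-Lipschitz and $\|D^j\Phi(z)\|\le Cr^{1-j}$ for $1\le j\le m$. The constants are uniform in $K$. They are also uniform in $d$, because $\Phi$ commutes with rotations of $u$ and each estimate involves a bounded number of vectors. Moreover,
\begin{equation}\label{eq:Phi}
|\psi g-\sigma(g)|\le C\omega,\quad|D\psi|\le\frac{C\omega}{r^2},\quad|\partial_g\Phi-\psi\e|\le\frac{C\omega}r,\quad|\partial_g^k\Phi|\le\frac{C\omega}{r^k}\quad(2\le k\le m).
\end{equation}
Indeed, on $\{|g|\le r/2\}$ we have $\omega\ge r/2$, and \eqref{eq:Phi} follows from homogeneity. Elsewhere $\psi=\mathbf 1\{g>0\}$ is locally constant, and $|\partial_g^k\omega|\le C\omega/r^k$.

Given vectors $h_1,\dots,h_m,h_*$, let $h_k'$ be the coefficient of $t^k$ in the Taylor expansion of $\Phi(z+\sum_jt^jh_j)$ at $t=0$. We claim that
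\begin{equation}\label{eq:taylor}
\Big|\Phi\Big(z+\sum_{k=1}^mh_k+h_*\Big)-\Phi(z)-\sum_{k=1}^mh_k'\Big|\le C|h_*|+C\sum_{k=1}^m|h_k|^{q/k}r^{1-q/k}.
\end{equation}
By homogeneity and the Lipschitz property, we may take $r=1$ and $h_*=0$. Let $\delta=\max_k|h_k|^{1/k}$. If $\delta\le1/6$, then $|\sum_kh_k|\le3\delta\le1/2$, so the Taylor remainder of $\Phi$ is at most $C\delta^q$. The terms of the Taylor polynomial that do not appear in $\Phi(z)+\sum_kh_k'$ are at most $C\delta^{m+1}\le C\delta^q$. If $\delta>1/6$, the left side of \eqref{eq:taylor} is at most $C\sum_{k\le m}\delta^k\le C\delta^q$. This proves the claim.

\emph{Step 2: the construction.} For $f=a^\top x+b\in\F_0$, take $G=(f,\eta a,\eta^2)$ and $K=1$. Now suppose $G$ satisfies (i)--(iv) for $f$ with constant $K$, and let $G'=(g',u',M')=\Phi\circ G$. We show below that $G'$ satisfies (i)--(iv) for $\sigma(f)$ with constant $CK$, and that
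\begin{equation}\label{eq:growth}
\E M'(Z)\le C\,\E M(Z)+C\eta^2.
\end{equation}
To the function $b+\sum_wc_w\sigma(f_w)$ we then assign
\[
\Big(b+\sum_wc_wg_w',\ \sum_wc_wu_w',\ \sum_w|c_w|M_w'\Big).
\]
Properties (i)--(iv) pass to this combination by the triangle inequality, and the theorem follows by induction on $L$. Note that at every stage
\begin{equation}\label{eq:zonoid}
u(x)=\eta\sum_jp_js_j(x)a_j,\qquad|s_j(x)|\le1,
\end{equation}
for a fixed probability vector $(p_j)$ and fixed vectors with $|a_j|\le1$.

\emph{Step 3: properties (i)--(iv) for $G'$.} We repeatedly use $KM+\omega=KM'$. Taking $Y$ deterministic in (ii) gives
\begin{equation}\label{eq:gradient}
|\eta\,DG(x)y-(u^\top y)\e|\le KM|y|\qquad\text{for all }y\in\R^d.
\end{equation}
By \eqref{eq:Phi}, $|\sigma(f)-g'|\le KM+C\omega$. By \eqref{eq:gradient}, $|\eta\,DG\,u|\le r(r+KM)$, and therefore
\[
\eta|\dv(\psi u)|\le KM+C\omega r^{-2}\,r(r+KM)\le CKM'.
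\]
This proves (i).

Write $G_1=\alpha\e+\epsilon$ with $\alpha=u^\top Y/\eta$. Then $\|\alpha\|_q\le\theta\rho$ and $\|\epsilon\|_q\le K\theta M$. Since
\[
G_1'-\psi\alpha\e=\alpha(\partial_g\Phi-\psi\e)+D\Phi[\epsilon],
\]
property (ii) follows from \eqref{eq:Phi}.

For (iii), $G_k'$ is a linear combination of terms $D^j\Phi[G_{k_1},\dots,G_{k_j}]$ with $k_1+\dots+k_j=k$. Expand each $G_1$ as $\alpha\e+\epsilon$. The term $\alpha^k\partial_g^k\Phi$ has $L^{q/k}$ norm at most $C\theta^k\omega$. In every other term, the $i$-th argument has $L^{q/k_i}$ norm at most $(K\theta)^{k_i}r$, and for at least one argument $r$ can be replaced by $M$. H\"older's inequality bounds the norm of such a term by $C(K\theta)^kM$. This proves (iii).

For (iv), take expectations in \eqref{eq:taylor} and use $M\le r$:
\[
\|G_*'\|_1\le C\theta^q\rho^qr^{1-q}+C(K\theta)^q\Big(M+\sum_{k=1}^mM^{q/k}r^{1-q/k}\Big)\le C(K\theta)^qM'.
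\]

\emph{Step 4: proof of \eqref{eq:growth}.} This is a regularized form of the idea behind the inequality of \citet{Kato}: the curvature created by a new kink is controlled by the curvature already present. Let
\[
t=g/\rho,\qquad\chi(t)=\int_0^t(1+s^2)^{(1-q)/2}\,ds.
\]
Since $q>2$, we have $|\chi|\le C$ and $(1+|t|)\chi'(t)\le2$. Also $\rho\chi'(t)=\omega$. By \eqref{eq:gradient},
\[
\eta\,u^\top\nabla g\ge|u|^2-KM|u|,\qquad\eta|u^\top\nabla\rho|\le KM|u|.
\]
As $|u|^2/\rho\ge\rho-M$, it follows that $\eta\,u^\top\nabla t\ge\rho-M-KM(1+|t|)$. Together with (i), this gives
\[
\eta\dv(\chi(t)u)\ge\omega-CKM.
\]
The field $\chi(t)u$ is bounded, and by \eqref{eq:gradient} its derivative grows at most linearly. Gaussian integration by parts and \eqref{eq:zonoid} yield
\[
\E\dv(\chi(t)u)(Z)=\E\big[\chi(t(Z))\,Z^\top u(Z)\big]\le C\eta\sum_jp_j\E|a_j^\top Z|\le C\eta.
\]
Hence $\E\,\omega(G(Z))\le CK\,\E M(Z)+C\eta^2$. Since $M'=M+\omega/K$, this proves \eqref{eq:growth}.
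\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{sec:lindeberg}

We apply Lindeberg's method to $g$ and to the error bound $M$ simultaneously. This resembles the recursive treatment of anti-concentration in \citet{CCKK22}.

\begin{proof}
The constant $K$ in Theorem~\ref{thm:smooth} depends only on $L$ and $q$, so we may choose
\[
\eta=8K\kappa\,n^{1/q-1/2},\qquad\theta=\frac{2\kappa}{\eta\sqrt n},\qquad\text{which gives}\quad K\theta=\tfrac14n^{-1/q}.
\]
Let $Y_i=X_i/\sqrt n$, and let $Z_i$ be centered Gaussian vectors with the same covariances, all independent. Both $Y_i$ and $Z_i$ satisfy the condition on $Y$ in Theorem~\ref{thm:smooth}. Put
\[
U_i=\sum_{j\le i}Z_j+\sum_{j>i}Y_j,\quad W_i=U_i-Z_i,\quad\mu=\max_{0\le i\le n}\E M(U_i),\quad\delta_i=|\E G(U_{i-1})-\E G(U_i)|.
\]
Here $\mu<\infty$ because $M$ is Lipschitz. By (iii) and (iv),
\[
|\E M(x+Z_i)-M(x)|\le3(K\theta)^2M(x)\le M(x)/2.
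\]
Thus $\E M(W_i)\le2\mu$. Now expand $G(W_i+Y_i)$ and $G(W_i+Z_i)$ around $W_i$. The terms of order at most two have equal expectations, so (iv) gives
\[
\delta_i\le2(K\theta)^q\,\E M(W_i)+s_i\le\frac{\mu}{4n}+s_i,
\]
where $s_i=0$ if $q\le3$, and $s_i=\frac16|\E D^3G(W_i)[Y_i,Y_i,Y_i]|$ otherwise.

Let $s=\sum_i\min\{s_i,\delta_i\}$. Then $\sum_i\delta_i\le\mu/4+s$. Since $\mu\le\E M(Z)+\sum_i\delta_i$, we obtain $\mu\le\frac43(\E M(Z)+s)$. By (i),
\begin{equation}\label{eq:master}
\Delta_f\le2K\mu+\sum_i\delta_i\le C^L\big(\kappa^2n^{2/q-1}+s\big).
\end{equation}
So far we have used only \eqref{eq:moment}. Under the assumptions of part (a), $s=0$.
\end{proof}

\section{Bounds for the skewness term}\label{sec:skew}

It remains to bound $s$. Absolute bounds on $D^3G$ lead back to the rate $n^{-1/3}$, so cancellation is needed. As in the work of \citet{GZ} on rectangles, we obtain it from the Gaussian component of $W_i$. In place of convexity, we use the way a network responds to rotations. The argument works for arbitrary vector-valued Lipschitz activations.

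\begin{definition}
A \emph{Lipschitz network} of depth $L$ is the function at the root of a finite tree with all leaves at depth $L$, whose nodes compute
\[
F_v(x)=\Psi_v(a_v^\top x)\quad\text{at a leaf},\qquad F_v=\Psi_v\Big(\sum_wp_wF_w\Big)\quad\text{otherwise}.
\]
Here $|a_v|\le1$, $(p_w)$ is a probability vector on the children of $v$, and each $\Psi_v$ is a $1$-Lipschitz map between Euclidean spaces.
\end{definition}

If $F$ is a Lipschitz network, then so is $y\mapsto c^{-1}F(x+cy)$ for $c>0$, with the same tree and the same $p_w$ and $a_v$. If $G$ is the map built in Theorem~\ref{thm:smooth}, then $C^{-L}G$ is a Lipschitz network on the tree that defines $f$. In this section $\xi\sim\gauss(0,I_d)$.

\begin{theorem}\label{thm:skew}
Let $F$ be a Lipschitz network of depth $L\ge1$ with $P$ leaves, and let $\bar F(x)=\E F(x+\xi)$. If $T$ is a symmetric trilinear form with $|T(a,a,a)|\le|a|^3$ for all $a$, then
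\[
\Big|\sum_{j,k,l}T_{jkl}\,\partial_{jkl}\bar F(0)\Big|\le\big(C(L+\log P)\big)^{CL}.
\]
\end{theorem}

For a symmetric matrix $R$ with spectral projections $\Pi_1,\dots,\Pi_k$, let $\pin_R(\Gamma)=\sum_j\Pi_j\Gamma\Pi_j$. This map preserves trace and order, and its values commute with $R$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pinch}
\Gamma\preceq k\,\pin_R(\Gamma)\qquad\text{for all }\Gamma\succeq0.
\end{equation}
Let $\A$ be the space of antisymmetric $d\times d$ matrices. Below, $J\ge2$ is an integer.

\subsection{An interpolation inequality}

\begin{lemma}\label{lem:pair}
Let $R\succ0$ and $\tau(\cdot)=\tr(R^{-1}\,\cdot)$. Let $X,Y$ be symmetric matrices that commute with $R$ and have spectra in $[2^{-J},2^J]$. Suppose $Q$ is a symmetric bilinear form on $\A$ with $|Q(A,A')|\le2\|XA\|_F\|YA'\|_F$. Then there is $\Theta\succeq0$ with $\tau(\Theta)\le J^C\tau(XY)$ such that, for all $A,A'\in\A$,
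\[
|Q(A,A')|\le\Omega(A)+\Omega(A'),\qquad\Omega(A)=\tr(A^\top\Theta A)+J^C\tr(XAYA^\top).
\]
\end{lemma}

The proof uses three classical ideas: the geometric mean of two quadratic forms \citep{PW}, a trace inequality in the style of \citet{PS}, and the comparison of spectral projections of \citet{DK}.

\begin{proof}
On matrices commuting with $R$, the functional $\tau$ is cyclic, and $\tau(UV)\ge0$ when $U,V\succeq0$. Call a quadratic form in $A$ \emph{small} if it is at most $\tr(A^\top\Theta A)$ for some fixed $\Theta\succeq0$ with $\tau(\Theta)\le J^C\tau(XY)$.

\emph{Step 1: reduction to a splitting of $A$.} Choose linear coordinates $(a_i)$ on $\A$ in which
\[
\|XA\|_F^2=\sum_ik_i^{-2}a_i^2,\qquad\|YA\|_F^2=\sum_ik_i^2a_i^2,\qquad k_i\in[2^{-J},2^J].
\]
In these coordinates, $\|\mathrm{diag}(k)\,Q\,\mathrm{diag}(k)^{-1}\|_\op\le2$. So $Q$ has spectral radius at most $2$. Since $Q$ is symmetric, it follows that $|Q(A,A')|\le|a|^2+|a'|^2$. Grouping the indices according to the power of two $t$ with $t\le k_i<2t$, we get
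\[
|a|^2\le8\sum_t\ \inf\big\{\|tXA_1\|_F^2+\|t^{-1}YA_2\|_F^2:\ A_1,A_2\in\A,\ A_1+A_2=A\big\}.
\]
There are $2J+1$ values of $t$. Replacing $(X,Y)$ by $(tX,Y/t)$ changes neither $\tau(XY)$ nor $\tr(XAYA^\top)$. It therefore suffices to find a splitting with
\begin{equation}\label{eq:split}
\|XA_1\|_F^2+\|YA_2\|_F^2\le J^C\tr(XAYA^\top)+\text{small},
\end{equation}
where we now assume only that $0\preceq X,Y\preceq4^JI$ and $\tau(XY)\ge4^{-J}\tau(I)$. In particular, $4^{-J}\|A\|_F^2$ is small.

\emph{Step 2: the splitting.} Let $H=X-Y$ have positive and negative parts $H_+,H_-$, and put $E=X-H_+=Y-H_-$. Since $H_+H_-=0$, we have $XY=E^2+H_+Y+XH_-$. Hence
\begin{equation}\label{eq:PS}
\tau(E^2)\le\tau(XY).
\end{equation}
Round the eigenvalues of $H$ toward zero to the set $\{0,\pm2^{-J},\pm2^{1-J},\dots,\pm4^J\}$. Call the resulting matrix $\tilde H$, and its eigenvalues $h_j$. In an eigenbasis of $H$, let $A_1$ keep the entries $A_{jk}$ with $h_j+h_k\le0$, and let $A_2$ keep the others. Both are antisymmetric.

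The form $\tr(A^\top\pin_{\tilde H}(E^2)A)$ is a sum of nonnegative contributions from the blocks of $A$ defined by the eigenspaces of $\tilde H$. Each $A_i$ consists of whole blocks. So \eqref{eq:pinch} gives
\[
\|EA_i\|_F^2\le CJ\tr(A^\top\pin_{\tilde H}(E^2)A),
\]
which is small by \eqref{eq:PS}. Let $\lambda$ range over the powers of two in $[2^{-J},4^J]$, and let $\Pi_\pm=\mathbf 1\{\pm H\ge\lambda\}$. The definition of the splitting and the antisymmetry of $A$ give
\[
\|H_+A_1\|_F^2+\|H_-A_2\|_F^2\le4^{-J}\|A\|_F^2+8\sum_\lambda\lambda^2\|\Pi_+A\Pi_-\|_F^2.
\]

\emph{Step 3: a single value of $\lambda$.} Put $\Pi_X=\mathbf 1\{X>\lambda/2\}$ and $\Pi_Y=\mathbf 1\{Y>\lambda/2\}$. Using $A^\top=-A$ for the last term,
\[
\|\Pi_+A\Pi_-\|_F\le\|\Pi_XA\Pi_Y\|_F+\|\Pi_+(I-\Pi_X)A\|_F+\|\Pi_-(I-\Pi_Y)A\|_F.
\]
The first term satisfies $\lambda^2\|\Pi_XA\Pi_Y\|_F^2\le4\tr(XAYA^\top)$. For the second, take spectral decompositions $X=\sum_\alpha\alpha\Pi_\alpha$ and $H_+=\sum_\beta\beta\Pi'_\beta$. Then
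\[
\tau(E^2)=\sum_{\alpha,\beta}(\alpha-\beta)^2\tau(\Pi_\alpha\Pi'_\beta)\ge\frac{\lambda^2}4\,\tau\big((I-\Pi_X)\Pi_+(I-\Pi_X)\big).
\]
By \eqref{eq:PS}, the form $\lambda^2\|\Pi_+(I-\Pi_X)A\|_F^2$ is small. The third term is treated in the same way, using $E=Y-H_-$. Summing over the $3J+1$ values of $\lambda$ proves \eqref{eq:split}.
\end{proof}

\subsection{Bounds for one layer}

For a Lipschitz map $F$ and a matrix $B$, write
\[
\partial_BF=DF(\xi)B\xi.
\]
We say that $\Gamma\succeq0$ \emph{controls} $F$ if
\[
\E\,DF(\xi)^\top DF(\xi)\preceq\Gamma\qquad\text{and}\qquad\|\partial_AF\|_2^2\le\tr(A^\top\Gamma A)\quad\text{for all }A\in\A.
\]
If $\Psi$ is $1$-Lipschitz, then at almost every point $|D(\Psi\circ F)y|\le|DF\,y|$ for all $y$. So composition with $\Psi$ preserves control, and it does not increase $\|\partial_BF\|_2$. The next lemma deals with averaging.

\begin{lemma}\label{lem:layer}
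Let $(p_w)$ be a probability vector. Let $R$ and $R_w$ be symmetric matrices such that $R$ has at most $J$ distinct eigenvalues, each $R_w$ commutes with $R$, and
\[
d\le2^J,\qquad d^{-1}I\preceq R\preceq R_w\preceq2^JI,\qquad\sum_wp_wR_w\preceq4R.
\]
Suppose each $F_w$ is controlled by some $\Gamma_w$ with $\tr(R_w^{-1}\Gamma_w)\le1$.
\begin{itemize}
\item[(1)] The map $F=\sum_wp_wF_w$ is controlled by some $\Gamma$ with $\tr(R^{-1}\Gamma)\le J^C$.
\item[(2)] If $\|R^{1/2}B\|_\op\le\beta$, and if $\|R_w^{1/2}B_w\|_\op\le\beta$ and $B-B_w\in\A$ for all $w$, then
\[
\|\partial_BF\|_2\le\sum_wp_w\|\partial_{B_w}F_w\|_2+J^C\beta.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Lambda_w=(J\pin_R(\Gamma_w)+R_w/d)^{1/2}$ and $\Lambda=\sum_wp_w\Lambda_w$. By \eqref{eq:pinch}, $\Lambda_w^2$ controls $F_w$. Since $R_w$ commutes with $R$, so does $\Lambda_w$, and
\begin{equation}\label{eq:Lambda}
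\E\|DF_w\,R_w^{-1/2}\|_F^2\le\|\Lambda_wR_w^{-1/2}\|_F^2\le2J.
\end{equation}
In particular $d^{-2}I\preceq\Lambda_w^2\preceq2JR_w$, so the spectrum of $\Lambda_w$ lies in $[2^{-J},2^J]$. We shall use the following inequality, which is the bound for the product of a block row and a block column:
\begin{equation}\label{eq:CS}
\Big\|\sum_wp_wU_wV_w\Big\|_F^2\le\Big(\sum_wp_w\|U_w\|_F^2\Big)\Big\|\sum_wp_wV_w^\top V_w\Big\|_\op.
\end{equation}
Let $\tau(\cdot)=\tr(R^{-1}\,\cdot)$. Taking $V_w=R_w^{1/2}R^{-1/2}$ and using \eqref{eq:Lambda}, we find
\begin{equation}\label{eq:tau}
\tau(\Lambda^2)=\|\Lambda R^{-1/2}\|_F^2\le8J,\qquad\tau(\E\,DF^\top DF)\le8J.
\end{equation}

For indices $v,w$ and for $A,A'\in\A$, define
\[
Q_{vw}(A,A')=\E\langle\partial_AF_v,\partial_{A'}F_w\rangle-\E\langle DF_v\,A,DF_w\,A'\rangle_F.
\]
Control gives $|Q_{vw}(A,A')|\le2\|\Lambda_vA\|_F\|\Lambda_wA'\|_F$. The key fact is that \emph{$Q_{vw}$ is symmetric in $A$ and $A'$}. By mollifying and summing over coordinates, it is enough to check this for smooth scalar functions. Antisymmetry gives $\dv(A^\top\nabla F_v)=0$, so $\partial_AF_v=\delta(A^\top\nabla F_v)$. By \eqref{eq:isometry},
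\[
Q_{vw}(A,A')=\E\tr(A\,\nabla^2F_v\,A'\,\nabla^2F_w),
\]
and transposing the product inside the trace interchanges $A$ and $A'$.

Lemma~\ref{lem:pair} now provides matrices $\Theta_{vw}$. Let $\Theta_v=\sum_wp_w(\Theta_{vw}+\Theta_{wv})$, so that
\begin{equation}\label{eq:Theta}
\sum_vp_v\tau(\Theta_v)\le J^C\tau(\Lambda^2)\le J^C.
\end{equation}
For $A\in\A$, the quantity $\tr(\Lambda_vA\Lambda_wA^\top)$ is symmetric in $v,w$. Expanding the square, we obtain for any $A_w\in\A$,
\begin{equation}\label{eq:three}
\begin{split}
\Big\|\sum_wp_w\partial_{A_w}F_w\Big\|_2^2\le{}&\E\Big\|\sum_wp_wDF_w\,A_w\Big\|_F^2+\sum_wp_w\tr(A_w^\top\Theta_wA_w)\\
&+J^C\sum_wp_w\tr(\Lambda_wA_w\Lambda A_w^\top).
\end{split}
\end{equation}

For (1), take all $A_w=A$. Since $\tr(\Lambda A\Lambda A^\top)\le\|\Lambda A\|_F\|A\Lambda\|_F=\tr(A^\top\Lambda^2A)$, the matrix
\[
\Gamma=\E\,DF^\top DF+\sum_wp_w\Theta_w+J^C\Lambda^2
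\]
controls $F$. By \eqref{eq:tau} and \eqref{eq:Theta}, $\tau(\Gamma)\le J^C$.

For (2), take $A_w=B-B_w$. The assumptions $R\preceq R_w$ and $\sum_wp_wR_w\preceq4R$ give
\[
\|R^{1/2}A_w\|_\op\le2\beta,\qquad\Big\|\sum_wp_wA_w^\top R_wA_w\Big\|_\op\le10\beta^2.
\]
By \eqref{eq:Lambda} and \eqref{eq:CS} with $V_w=R_w^{1/2}A_w$, the first term in \eqref{eq:three} is at most $20J\beta^2$. The second is at most $4\beta^2\sum_wp_w\tau(\Theta_w)$. The sum in the third term equals
\[
\Big\langle R^{-1/2}\Lambda,\ \sum_wp_wU_wV_w\Big\rangle_F,\qquad U_w=R^{1/2}A_w^\top\Lambda_wR_w^{-1/2},
\]
with the same $V_w$. Since $A_w^\top=-A_w$, we have $\|U_w\|_F^2\le8J\beta^2$. By \eqref{eq:CS} and \eqref{eq:tau}, this sum is at most $CJ\beta^2$. So the left side of \eqref{eq:three} is at most $J^C\beta^2$, and (2) follows from the triangle inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:skew}}

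\begin{proof}
The function $F$ depends only on the projection onto the span of the $a_v$, so we may assume $d\le P$. Let $J=\lceil C(L+\log P)\rceil$ with $C$ large.

\emph{Step 1: a matrix for each node.} Put $\Xi_v=a_va_v^\top$ at leaves and $\Xi_v=\sum_wp_w\Xi_w$ elsewhere, so that $\tr\Xi_v\le1$. We define matrices $R_v$ and linear maps $\mathcal E_v$ from the root down. Give the root a fictitious parent, with matrix $I/d$ and the identity map. For a child $w$ of $v$, obtain $R_w$ by rounding the eigenvalues of $R_v+\mathcal E_v(\Xi_w)$ up to powers of two, and set $\mathcal E_w=\pin_{R_w}\circ\mathcal E_v$.

Then $R_w$ commutes with $R_v$, $R_w\succeq R_v$, and $\tr R_w\le2(\tr R_v+1)$. So every $R_v$ has trace at most $4^{L+1}$ and at most $J$ distinct eigenvalues. Applying $\pin_{R_w}$ to $\mathcal E_v(\Xi_w)\preceq R_w$ shows that $\mathcal E_w(\Xi_w)\preceq R_w$ at every node of the tree. Consequently, at each internal node $v$,
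\[
\sum_wp_wR_w\preceq2\big(R_v+\mathcal E_v(\Xi_v)\big)\preceq4R_v.
\]
At a leaf, \eqref{eq:pinch} gives $a_va_v^\top\preceq J^{L+1}R_v$, that is, $a_v^\top R_v^{-1}a_v\le J^{L+1}$.

A leaf is controlled by $a_va_v^\top$. By Lemma~\ref{lem:layer}(1), rescaling and induction, every $F_v$ is controlled by some $\Gamma_v$ with $\tr(R_v^{-1}\Gamma_v)\le J^{CL}$. Now let $(B_v)$ be matrices that all have the same symmetric part, and put $\beta=\max_v\|R_v^{1/2}B_v\|_\op$. At a leaf, $\|\partial_{B_v}F_v\|_2\le|B_v^\top a_v|\le J^{(L+1)/2}\beta$. Applying Lemma~\ref{lem:layer}(2) at each level gives
\begin{equation}\label{eq:root}
\|\partial_{B_{\mathrm{root}}}F\|_2\le J^{CL}\beta.
\end{equation}
The matrices $R_v$ do not depend on the activations $\Psi_v$, and \eqref{eq:root} holds for every choice of activations.

\emph{Step 2: decoupling.} Let $\zeta$ be an independent copy of $\xi$. Put $S_{jk}=\sum_lT_{jkl}\zeta_l$ and $F^\zeta(y)=\sqrt2\,F((y+\zeta)/\sqrt2)$. Write $\bar F(x)=\E F(x+(\xi+\zeta)/\sqrt2)$, and integrate by parts once in $\zeta$ and once in $\xi$. This gives
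\begin{equation}\label{eq:decouple}
\sum_{j,k,l}T_{jkl}\,\partial_{jkl}\bar F(0)=2\,\E\big[DF^\zeta(\xi)B\xi\big]
\end{equation}
for $B=S$. Since Hessians are symmetric, it also holds for any $B$ that is linear in $\zeta$ and has symmetric part $S$.

Write $R_v=\sum_rr\Pi_r$. Let $\Pi_{>r}$ and $\Pi_{\ge r}$ be the corresponding sums of spectral projections, and set
\[
B_v=\sum_r\Pi_rS(\Pi_r+2\Pi_{>r}).
\]
Each $B_v$ has symmetric part $S$. Given $\zeta$, the network $F^\zeta$ differs from $F$ only in its activations. So \eqref{eq:root} bounds the norm of \eqref{eq:decouple} by $2J^{CL}\E\beta$.

\emph{Step 3: the bound on $\E\beta$.} Since $r\cdot\mathrm{rank}\,\Pi_{\ge r}\le\tr R_v\le4^{L+1}$, we have
\[
\|R_v^{1/2}B_v\|_\op\le2\sum_r\sqrt r\,\|\Pi_{\ge r}S\Pi_{\ge r}\|_\op\le2^{L+2}J\max_r\frac{\|\Pi_{\ge r}S\Pi_{\ge r}\|_\op}{(\mathrm{rank}\,\Pi_{\ge r})^{1/2}}.
\]
Let $\Pi$ be a fixed projection of rank $k$. Then $\|\Pi S\Pi\|_\op\le2\max_a|a^\top Sa|$, where $a$ ranges over a $1/4$-net of at most $9^k$ unit vectors in the range of $\Pi$. Each $a^\top Sa=T(a,a,\zeta)$ is a centered Gaussian variable, and by polarization its variance is at most $C$. Thus $\Prob(\|\Pi S\Pi\|_\op>Cz\sqrt k)\le e^{-z^2}$ for $z\ge1$. At most $J(L+1)P$ projections occur, and none depends on $\zeta$. A union bound gives $\E\beta\le C2^LJ^{3/2}$, which completes the proof.
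\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

\begin{proof}
\emph{Step 1: reducing the width.} We use Maurey's sampling argument layer by layer; see \citet{BarronK} and \citet{EW} for its use in deep networks. Let $\nu$ be the average of the laws of $S_{n,X}$ and $Z$. By induction, $h$ and $\sigma(h)$ have variance at most one under $\nu$ for every $h\in\F_\ell$ and every $\ell$. In $f=b+\sum_wc_w\sigma(f_w)$, center each $\sigma(f_w)$ under $\nu$ and sample $n$ terms independently with probabilities $|c_w|$. Some outcome gives a function in $\F_L$ with $n$ terms that is within $n^{-1/2}$ of $f$ in $L^2(\nu)$. Repeating this inside each retained $f_w$ gives $\tilde f\in\F_L$ with at most $n^L$ leaves and $\|f-\tilde f\|_{L^2(\nu)}\le Ln^{-1/2}$. Thus $\Delta_f\le\Delta_{\tilde f}+2Ln^{-1/2}$. We replace $f$ by $\tilde f$ and project onto the span of its first-layer vectors, so that $d\le n^L$.

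\emph{Step 2: ordering the summands.} Let $N=\max\{1,\lfloor n/(8\kappa^2\log(4dn))\rfloor\}$. We can split the indices into $N$ groups, each of size at most $2n/N$ and each with $\sum_{i\in\text{group}}\mathrm{Var}(X_i)\succeq\frac n{2N}I$. This is trivial if $N=1$. Otherwise, assign the indices independently and uniformly to the groups. Since $\mathrm{Var}(X_i)\preceq\kappa^2I$, inequality \eqref{eq:chernoff} and the binomial Chernoff bound show that the probability of failure is at most $N(d+1)/(4dn)<1$. Order the indices group by group, and run the argument of Section~\ref{sec:lindeberg}.

\emph{Step 3: the bound on $s$.} The first group has at most $32\kappa^2\log(4dn)$ members. Since $C^{-L}G$ is a Lipschitz network, $|G(x)-G(y)|$ is at most $C^L$ times a fixed convex combination of the numbers $|a_v^\top(x-y)|$. So $\delta_i\le C^L\kappa n^{-1/2}$, and the first group contributes at most $C^L\kappa^3n^{-1/2}\log(4dn)$ to $s$.

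Now let $i$ belong to group $j\ge2$, and put $t=(j-1)/(2N)$. Then $W_i$ has the law of $W'+\sqrt t\,\xi$, with $W'$ independent of $\xi$. Given $W'$, apply Theorem~\ref{thm:skew} with
\[
F(y)=C^{-L}t^{-1/2}G(W'+\sqrt t\,y),\qquad T=\kappa^{-3}\,\E X_i^{\otimes3}.
\]
By Theorem~\ref{thm:smooth}, the first three derivatives of $G$ grow at most linearly, so we may differentiate under the expectation. We obtain
\[
s_i\le\big(CL\log(2n)\big)^{CL}\,\frac{\kappa^3}{n^{3/2}\,t}.
\]
Summing over the at most $2n/N$ members of group $j$ turns the factor $1/(n^{3/2}t)$ into at most $4/((j-1)\sqrt n)$. Summing over $j$ costs one more logarithm. Hence $s\le(CL\log(2n))^{CL}\kappa^3n^{-1/2}$, and \eqref{eq:master} completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that one-dimensional moment conditions give a dimension-free central limit theorem for networks of every fixed depth, and we have found its exponent. The whole loss in the exponent occurs at the second hidden layer. The proof of Theorem~\ref{thm:lower} shows why. In high dimension, the first layer can read off the empirical variance of the summands from their sum, and the second layer turns the fluctuation of that variance into a bias. Theorem~\ref{thm:main} says that no deeper network can exploit anything of larger polynomial order.

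Three questions remain open. We do not know whether the logarithms are needed when $q=4$ and the summands are skewed. We do not know the true dependence of the constants on $L$. Finally, Theorem~\ref{thm:skew} allows all Lipschitz activations, whereas Theorem~\ref{thm:main} covers only those whose derivative has bounded variation. Removing this restriction would give the same rates for the Wasserstein distance between $f(S_{n,X})$ and $f(Z)$.

\begin{thebibliography}{}

\bibitem[Banerjee and Kuchibhotla(2023)]{BK}
Banerjee, A. and Kuchibhotla, A.~K. (2023). Central limit theorems and approximation theory: Part I. arXiv:2306.05947.

\bibitem[Barron and Klusowski(2018)]{BarronK}
Barron, A.~R. and Klusowski, J.~M. (2018). Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090.

\bibitem[Bentkus(2004)]{Bentkus}
Bentkus, V. (2004). A Lyapunov type bound in $\mathbf R^d$. {\em Teor. Veroyatn. Primen.}, 49(2):400--410.

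\bibitem[Chernozhukov et~al.(2022)]{CCKK22}
Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. {\em Annals of Statistics}, 50(5):2562--2586.

\bibitem[Chernozhukov et~al.(2026)]{CCKK26}
Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

\bibitem[Davis and Kahan(1970)]{DK}
Davis, C. and Kahan, W.~M. (1970). The rotation of eigenvectors by a perturbation. III. {\em SIAM Journal on Numerical Analysis}, 7:1--46.

\bibitem[E and Wojtowytsch(2020)]{EW}
E, W. and Wojtowytsch, S. (2020). On the Banach spaces associated with multi-layer ReLU networks. {\em CSIAM Transactions on Applied Mathematics}, 1:387--440.

\bibitem[Favaro et~al.(2023)]{Favaro}
Favaro, S., Hanin, B., Marinucci, D., Nourdin, I., and Peccati, G. (2023). Quantitative CLTs in deep neural networks. arXiv:2307.06092.

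\bibitem[Gao and Zhang(2026)]{GZ}
Gao, Z. and Zhang, W. (2026). Cubic-root Gaussian approximation under unrestricted covariance. arXiv:2608.30221.

\bibitem[Huang et~al.(2024)]{HAO}
Huang, K.~H., Austern, M., and Orbanz, P. (2024). Gaussian universality for approximately polynomial functions of high-dimensional data. arXiv:2403.10711.

\bibitem[Kato(1972)]{Kato}
Kato, T. (1972). Schr\"odinger operators with singular potentials. {\em Israel Journal of Mathematics}, 13:135--148.

\bibitem[Kuchibhotla(2023)]{K2}
Kuchibhotla, A.~K. (2023). Central limit theorems and approximation theory: Part II. arXiv:2306.14382.

\bibitem[Lopes and Masini(2026)]{LM}
Lopes, M.~E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

\bibitem[Nakhleh and Nowak(2026)]{NN}
Nakhleh, J. and Nowak, R.~D. (2026). Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546.

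\bibitem[Neyshabur et~al.(2015)]{NTS}
Neyshabur, B., Tomioka, R., and Srebro, N. (2015). Norm-based capacity control in neural networks. In {\em Conference on Learning Theory}, pages 1376--1401.

\bibitem[Nualart(2006)]{Nualart}
Nualart, D. (2006). {\em The Malliavin Calculus and Related Topics}. Springer, second edition.

\bibitem[Paulauskas and Ra\v{c}kauskas(1989)]{PR}
Paulauskas, V. and Ra\v{c}kauskas, A. (1989). {\em Approximation Theory in the Central Limit Theorem: Exact Results in Banach Spaces}. Kluwer.

\bibitem[Powers and St{\o}rmer(1970)]{PS}
Powers, R.~T. and St{\o}rmer, E. (1970). Free states of the canonical anticommutation relations. {\em Communications in Mathematical Physics}, 16:1--33.

\bibitem[Pusz and Woronowicz(1975)]{PW}
Pusz, W. and Woronowicz, S.~L. (1975). Functional calculus for sesquilinear forms and the purification map. {\em Reports on Mathematical Physics}, 8:159--170.

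\bibitem[Rai\v{c}(2019)]{Raic}
Rai\v{c}, M. (2019). A multivariate Berry--Esseen theorem with explicit constants. {\em Bernoulli}, 25(4A):2824--2853.

\bibitem[Tropp(2012)]{Tropp}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. {\em Foundations of Computational Mathematics}, 12:389--434.

\end{thebibliography}
\end{document}
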